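# Stacking the Deck: Agent Evaluation at a Cost Independent of Luck

Claude

*Autonomous unpublished manuscript*

## Abstract

The *skill range* of a game is the gap between the largest and smallest expected payoff that its agents can produce. Methods that watch fairly dealt hands may need arbitrarily many of them to estimate performance to within a fixed fraction of this range. We show that an evaluator who knows the rules of a finite game and controls the deal can do so with a number of hands that does not depend on the stakes or the chance probabilities.

For one unknown agent, we give an unbiased score that always lies inside the skill range. It is exactly minimax among unbiased evaluators in every game. For $k$ agents who each receive one of $n$ private holdings and then play $H$ stages with public actions, $O_k(H^3n^\gamma)$ hands suffice, however large the game tree. Here $\gamma=3/2$ for two agents and $\gamma=k$ for three or more. These exponents are optimal in the worst case, even for biased evaluators, when moves may be simultaneous and strategies may change between hands. Finally, for $k$ stationary agents who can be tested separately in a perfect-recall game with $N$ sequences each, $\tilde O_k(N^{1-1/k})$ hands suffice at any depth. This too is optimal in the worst case, up to logarithmic factors.

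## Introduction

Most of what happens at a card table says little about the players. Money moves because of the cards, and the decisions that separate a strong player from a weak one may come up only occasionally. Ideally, the length of an evaluation would depend on how finely we wish to measure skill, and not on how much luck surrounds it.

Two families of methods work toward this ideal. The first rescores each hand. Zinkevich *et al.* (2006) showed that when the unknown dynamics are unrestricted, every unbiased estimator is an *advantage sum*, and that a correct belief about the agents yields the one of least variance. Later work learned the value function (White & Bowling 2009), exploited known strategies (Bowling *et al.* 2008; Burch *et al.* 2018), accounted for uncertainty in the values (Kim & Sandholm 2026), and added sequential stopping (Li, Chen, & Huang 2026). The second family, duplicate play, repeats the same cards at several tables. In both families each table receives a fair deal, so neither can say much about a decision that a fair deal almost never produces.

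This paper lets the evaluator stack the deck and correct for it in the score. We measure error in units of the skill range $\Delta$, and ask how many hands are needed for root mean squared error $\varepsilon\Delta$. There are three answers.

1. **One unknown agent.** In the model of Zinkevich *et al.*, $\lceil 1/(4\varepsilon^2)\rceil$ hands suffice, with no belief about the agent. No unbiased evaluator has a better guarantee in any game with $\Delta>0$ (Theorem 3).

2. **Private holdings and public actions.** Suppose each of $k$ agents receives one of $n$ holdings at the start, and all later events are public, as in Texas Hold'em. With $H$ decision stages, $O_k(H^3n^\gamma/\varepsilon^2)$ hands suffice, where $\gamma=\min\{k,3(k-1)/2\}$ (Theorem 4). The numbers of boards and actions do not appear, and the agents may adapt. Conversely, there are games with simultaneous moves and $H=O(\log^2n)$ in which changing strategies force every evaluator to use $\Omega_k(n^\gamma/(\varepsilon^2\log n))$ hands, for small $\varepsilon$ (Theorem 6).

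3. **Stationary agents.** If each agent can be tested separately, then $\tilde O_k(\varepsilon^{-2}+\varepsilon^{-2/k}N^{1-1/k})$ hands suffice in any perfect-recall game with $N$ sequences per agent (Theorem 7). The exponent of $N$ is optimal in the worst case (Proposition 11).

Several ingredients have precedents. The one-step case of the first result is a problem of minimax survey sampling (Gabler 1990). Bounded RTDP chooses successors in proportion to the gap between upper and lower values, for the purpose of planning (McMahan, Likhachev, & Gordon 2005). Mukherjee, Hanna, and Nowak (2022) optimize the sampling distribution for evaluating a known policy. Our estimates of plans use baselines in the manner of Schmid *et al.* (2019).

With pure strategies and one binary decision per agent, the third problem amounts to estimating a bounded multilinear form. Aaronson and Ambainis (2018) proposed the rate $N^{1-1/k}$ for that task. After a flaw was found in their argument (Aaronson *et al.* 2021), Bravyi *et al.* (2021) proved the rate for forms arising from quantum circuits. Bansal and Sinha (2021) proved the lower bound that we use. Our concern is with trees of arbitrary depth. There the payoff has unbounded degree in the individual decisions, and a randomizing agent partly determines which decisions we get to see.

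## Example: Rare Decisions and Hidden Cards

Suppose Alice plays against a known program. In one hand out of a thousand she faces a bet where calling is worth ten units more than folding, and none of her other decisions matter. The skill range is $\Delta=0.01$. Under a fair deal, an unbiased score must on average rate a call ten units above a fold. If she calls half of the time, its variance is at least $0.001\cdot25=250\Delta^2$. Making the situation rarer increases this ratio without limit. A dealer who presents the situation in every hand, and scales the score down by a thousand, obtains variance $\Delta^2/4$.

Private information makes the problem harder. Suppose Bob has one of $n$ holdings and announces a sign. The board then attaches a random sign to every possible holding, and Alice announces a sign. She wins the product of the two announcements and the sign attached to Bob's holding. With the cards face up she could always win, or always lose. With the cards hidden, her expected payoff is $O(1/\sqrt n)$ in absolute value. Treating the table as one agent who sees everything would therefore measure error on the wrong scale.

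## Formalism

All games are finite. We write $U(\sigma)$ for the expected payoff of interest under the strategy profile $\sigma$ and a fair deal. The **skill range** is

$$\Delta=\max_\sigma U(\sigma)-\min_\sigma U(\sigma).$$

We assume $\Delta>0$, since otherwise there is nothing to estimate.

An **evaluator** knows the rules, chooses chance events by any adaptive random rule, observes each hand in full, and outputs a number. It is **unbiased** if, for every $\sigma$, its expected output is $U(\sigma)$ when the agents use $\sigma$ throughout.

### Trees, Plans and Dealers

A **tree** has leaves, dealer nodes and decision nodes, with root $\emptyset$. A strategy gives a distribution over the children of each decision node. Its **plan** $x$ assigns to each node $v$ the product $x_v$ of the strategy's probabilities on the path to $v$. A **dealer** gives a distribution over the children of each dealer node, and we identify it with the analogous products $\mu_v$. Node $v$ is reached with probability $x_v\mu_v$. Plans form a convex set, and so do dealers (von Stengel 1996).

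Given node weights $f$, let $f(x)=\sum_vf_vx_v$. Let $\mathrm{hi}(v)$ and $\mathrm{lo}(v)$ be the maximum and minimum of this sum over plans of the subtree rooted at $v$. The **width** of $v$ is $\mathrm{hi}(v)-\mathrm{lo}(v)$.

**Lemma 1** *Suppose $w\ge0$ satisfies $w(v)\ge\sum_cw(c)$ at dealer nodes and $w(v)\ge\max_cw(c)$ at decision nodes, where $c$ ranges over the children of $v$. The dealer that picks children in proportion to $w$ (arbitrarily if all have $w=0$) satisfies $w(v)\le w(\emptyset)\mu_v$ for all $v$.*

**Proof:** The inequality holds at the root, and the hypotheses pass it from each node to its children. ■

Widths satisfy the hypotheses, and we call the resulting dealer the **width dealer** of $f$. If $f\ge0$, then $\mathrm{hi}$ satisfies them too. Hence:

$$\text{if } f\ge0 \text{ and } f(x)\le K \text{ for all pure plans, then some dealer has } f_v\le K\mu_v \text{ for all } v. \tag{1}$$

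### Random Signs

We will use a standard form of Khintchine's inequality.

**Lemma 2** *If $P$ is linear in each of $r$ blocks of independent uniform signs, then $(\mathbf E P^2)^{1/2}\le2^{r/2}\,\mathbf E|P|$.*

**Proof:** The case $r=1$ is due to Szarek (1976). Apply it to one block, move that block's expectation outside the $L^2$ norm over the other blocks by Minkowski's inequality, and use induction. ■

## Theoretical Results

We treat the three settings in order.

### One Unknown Agent

Here the game is a single tree and $U(x)=f(x)$, where the weight of an outcome is its payoff times the product of its fair chance probabilities. The decision nodes may belong to several players, provided that no restriction is placed on what they know. Write $\mathrm{lo}$ and $\mathrm{hi}$ for the values at the root.

Deal with the width dealer $\mu$. For a child $c$ of a decision node $v$, let $\delta(c)=f_v+\mathrm{lo}(c)-\mathrm{lo}(v)\ge0$. Score the hand by

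$$\hat u=\mathrm{lo}+\sum_{c}\frac{\delta(c)}{\mu_c},$$

where $c$ ranges over the choices the agent made. This is a reweighted advantage sum.

**Theorem 3** *The score $\hat u$ is unbiased and always lies in $[\mathrm{lo},\mathrm{hi}]$. Its average over $m$ independent hands has variance at most $(U-\mathrm{lo})(\mathrm{hi}-U)/m$. For every $t\in[\mathrm{lo},\mathrm{hi}]$ there is a strategy with $U=t$ under which every unbiased $m$-hand evaluator has variance at least $(t-\mathrm{lo})(\mathrm{hi}-t)/m$. In particular, the minimax variance of unbiased evaluation is $\Delta^2/(4m)$.*

**Proof:** Sum $f_vx_v+\sum_cx_c\mathrm{lo}(c)-x_v\mathrm{lo}(v)$ over all nodes. The sum telescopes to $f(x)-\mathrm{lo}$, and only decision nodes contribute. Thus $f(x)=\mathrm{lo}+\sum_cx_c\delta(c)$.

Let $w$ denote width. At a decision node, $\delta(c)+w(c)\le w(v)$. By Lemma 1, $\mu_c=0$ then implies $\delta(c)=0$, so $\hat u$ is unbiased.

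Along a hand, consider the partial score plus $w(v)/\mu_v$. It starts at $\mathrm{hi}$, is unchanged at dealer nodes, and cannot increase at decision nodes. So $\mathrm{lo}\le\hat u\le\mathrm{hi}$. Expanding $\mathbf E[(\hat u-\mathrm{lo})(\mathrm{hi}-\hat u)]\ge0$ gives the variance bound.

For the converse, let the agent toss a coin of bias $\theta$ before each hand, playing a best plan on heads and a worst plan on tails. This is equivalent to a single plan of value $\mathrm{lo}+\theta\Delta$. Given the number $S$ of heads, the law of the evaluator's output does not depend on $\theta$. By unbiasedness and completeness of the binomial family, its conditional mean is $\mathrm{lo}+\Delta S/m$. Its variance is therefore at least $\theta(1-\theta)\Delta^2/m$. ■

The stacked deck need not be kept secret. An agent who is paid the score has the same expected payoff from every strategy as in the original game.

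### Private Holdings and Public Actions

We now consider multi-stage games with observed actions (Fudenberg & Tirole 1991), with public chance events allowed. Chance deals $a\in[n]^k$, and agent $j$ sees its holding $a_j$. Play then follows a public tree. At a decision node $p$, the agents simultaneously choose actions $\alpha=(\alpha_1,\dots,\alpha_k)$, leading to the child $p\alpha$. The available actions depend only on $p$, and an agent who is not to move has a single action. The **level** of $p$ is the number of decision nodes on its path, including $p$, and is at most $H$.

Let $x^j_b(p)$ be the product of the probabilities that agent $j$, holding $b$, gives to its own actions on the path to $p$. Let $x_a(p)=\prod_jx^j_{a_j}(p)$. Then

$$U=\sum_a\sum_{\text{leaves }z}f(a,z)\,x_a(z),$$

where $f$ includes the payoff and the fair chance probabilities. Holdings and public events may be correlated in any way.

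A dealer chooses $a$ and the public chance events. We write $\lambda_a(p)$ for the product of its probabilities. Put $\gamma=\min\{k,3(k-1)/2\}$.

**Theorem 4** *Every such game has a dealer and a single-hand score $\hat u$ such that, for every strategy profile,*

$$\mathbf E[\hat u]=U\qquad\text{and}\qquad\mathbf{Var}[\hat u]\le64^kH^3n^\gamma\Delta^2 .$$

*If the profile $\sigma_t$ in hand $t$ depends arbitrarily on earlier hands, the average of $m$ scores estimates $\frac1m\sum_tU(\sigma_t)$ with mean squared error at most $64^kH^3n^\gamma\Delta^2/m$.*

We first construct the score. Fix a default action for every agent at every decision node. Let $V(a,p)$ be the sum of $f(a,z)$ over the leaves reached from $p$ using only default actions, and let $V_0=\sum_aV(a,\emptyset)$. For a nonempty set $I$ of agents, define

$$F_I(a,p,\alpha)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,V(a,p\alpha^J),$$

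where $\alpha^J$ agrees with $\alpha$ on $J$ and is the default elsewhere. This depends only on the actions of agents in $I$, and it vanishes if any of those is the default. Moreover, $\sum_IF_I(a,p,\alpha)=V(a,p\alpha)-V(a,p)$. Telescoping gives

$$U=V_0+\sum_{h,I}U_{h,I},\qquad U_{h,I}=\sum_{p\text{ at level }h}\ \sum_{a,\alpha}x_a(p\alpha)F_I(a,p,\alpha). \tag{2}$$

Call agent $j$ **idle** for $(p,I)$ if $j\notin I$ and $j$ has only one action at every decision node strictly above $p$. Once actions outside $I$ are summed out, the coefficient of $F_I$ in (2) does not depend on the idle holdings. We may therefore replace $F_I$ by a function $\bar F_I$, obtained by summing $F_I$ over the idle holdings and redistributing the total among them according to a probability distribution. We use their fair conditional distribution given the other holdings and the chance events leading to $p$, chosen arbitrarily where it is undefined. The score is

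$$\hat u=V_0+\sum_{(p,\alpha)\text{ played}}\ \sum_I\frac{\bar F_I(a,p,\alpha)}{\lambda_a(p)} .$$

It is unbiased provided that $\lambda_a(p)>0$ wherever some $\bar F_I(a,p,\alpha)\ne0$. All terms vanish when $(a,p)$ is impossible under the rules, as when a card is dealt twice. A hand can thus be stopped before such an event is shown.

To choose the dealer, fix $h$, $I$ and one agent $i\in I$. For an array $G$ indexed by $[n]^k$, define

$$\|G\|=\sum_{a_i}\Big(\sum_{a_{-i}}G(a)^2\Big)^{1/2}.$$

For a pure profile $\pi$, let $\pi_a(p)$ be its actions at $p$ with holdings $a$, and let $G_p(a)=x_a(p)\bar F_I(a,p,\pi_a(p))$. The next lemma adapts Littlewood's (1930) mixed-norm argument to the public tree.

**Lemma 5** *For every pure profile, $\sum_{p\text{ at level }h}\|G_p\|\le K$, where $K=8^{(k-1)/2}\Delta$.*

**Proof:** We construct profiles in which everyone plays the default below level $h$. Give each holding $b$ of each agent $j\ne i$ an independent uniform sign $\epsilon^j(b)$. Agent $i$ receives signs $\epsilon^i(b,p)$, one for each holding and level-$h$ node, to be chosen later.

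An agent $j\notin I$ plays the default at level $h$. Above level $h$ it follows $\pi$ if its sign is positive. Otherwise it follows a fixed strategy $\pi'$ that differs from $\pi$ wherever the agent has a choice. Write $v^j_b(p)$ for the resulting plan.

An agent $j\in I$ has two strategies, indexed by $o_j=\pm1$. Both follow $\pi$ above level $h$. At level $h$ the agent follows $\pi$ if its sign equals $o_j$, and plays the default otherwise.

Sum $U$ over these $2^{|I|}$ profiles with coefficients $\prod_{j\in I}o_j$. Half of the coefficients are positive, so the result is at most $2^{|I|-1}\Delta$. In (2), the constant and the earlier levels cancel, and the later levels vanish. A term $U_{h,J}$ vanishes if $J\not\subseteq I$ and cancels if $J\subsetneq I$. What remains is $\sum_{p,a_i}\epsilon^i(a_i,p)P_{p,a_i}$, where

$$P_{p,a_i}=x^i_{a_i}(p)\sum_{a_{-i}}F_I(a,p,\pi_a(p))\prod_{j\in I\setminus\{i\}}\epsilon^j(a_j)x^j_{a_j}(p)\prod_{j\notin I}v^j_{a_j}(p).$$

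Choose agent $i$'s signs to make every summand nonnegative. Taking expectations gives

$$\sum_{p,a_i}\mathbf E|P_{p,a_i}|\le2^{|I|-1}\Delta. \tag{3}$$

For idle $j$ we have $v^j_b(p)=1$. For any other $j\notin I$, at most one of $\pi$ and $\pi'$ leads holding $b$ to $p$. So $v^j_b(p)$ is affine in $\epsilon^j(b)$, with slope at least $x^j_b(p)/2$ in absolute value.

Take the part of $P_{p,a_i}$ that is linear in the signs of every non-idle agent other than $i$. It is a signed average of copies of $P_{p,a_i}$ with whole blocks of signs reversed, so its expected absolute value is no larger. Its coefficient for given non-idle holdings has absolute value at least $2^{-(k-|I|)}$ times the sum of $|G_p(a)|$ over the idle holdings. By Lemma 2,

$$\mathbf E|P_{p,a_i}|\ge2^{-(k-1)/2}\,2^{-(k-|I|)}\Big(\sum_{a_{-i}}G_p(a)^2\Big)^{1/2}.$$

Substituting this into (3) proves the lemma. ■

**Proof of Theorem 4:** For fixed $(h,I)$ we find a dealer, positive wherever $\bar F_I$ is nonzero at level $h$, such that every pure profile satisfies

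$$\sum_{p\text{ at level }h}\ \sum_a\frac{G_p(a)^2}{\lambda_a(p)}\le n^\gamma K^2. \tag{4}$$

Here $0/0=0$. We give one dealer for each term in the definition of $\gamma$.

*First dealer.* Let $\phi_a(p)=\max_\alpha|\bar F_I(a,p,\alpha)|$ at level $h$, and zero elsewhere. Let $w_a$ be the maximum of $\sum_p\phi_a(p)x_p$ over pure plans of the public tree.

Suppose a set $\mathcal M\subseteq[n]^k$ uses each holding of each agent at most once. Then one pure profile realizes the maximizing plans and actions for all $a\in\mathcal M$ together. For that profile,

$$\sum_{a\in\mathcal M}w_a=\sum_p\sum_{a\in\mathcal M}|G_p(a)|\le\sum_p\|G_p\|\le K.$$

The orbits under adding $(1,\dots,1)$ modulo $n$ partition $[n]^k$ into $n^{k-1}$ such sets. Apply (1) to the tree that begins with the deal of $a$. We obtain a dealer with $\phi_a(p)\le n^{k-1}K\lambda_a(p)$. Since $\sum_a|G_p(a)|\le n^{(k-1)/2}\|G_p\|$, the left side of (4) is at most $n^{3(k-1)/2}K^2$ for every pure profile.

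*Second dealer.* At level $h$, let $\psi(p)$ be the maximum norm of the array $\bar F_I(a,p,\pi_a(p))$ over all assignments of actions to holdings at $p$. Let all holdings follow one pure public plan $x$ above level $h$, and use the maximizing assignments at level $h$. Lemma 5 gives $\sum_p\psi(p)x_p\le K$.

By (1), some public dealer has $\psi(p)\le K\mu_p$. Deal the holdings uniformly, so that $\lambda_a(p)=n^{-k}\mu_p$. Since $\sum_aG_p(a)^2\le\|G_p\|^2\le\psi(p)\|G_p\|$, the left side of (4) is at most $n^kK^2$.

Now average the better of the two dealers over the $R\le2^kH$ pairs $(h,I)$. Under a pure profile, the $(h,I)$ term of the score has second moment at most $Rn^\gamma K^2$. The same holds for every profile, since every profile is a mixture of pure ones. Minkowski's inequality gives

$$\mathbf E(\hat u-V_0)^2\le R^3n^\gamma K^2\le64^kH^3n^\gamma\Delta^2.$$

For adaptive agents, the errors $\hat u_t-U(\sigma_t)$ are martingale differences, so their second moments add. ■

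### Optimality of the Exponents

The value $3/2$ may look like an artifact of multiplying two bounds. It is in fact correct, and giving up unbiasedness does not improve it.

**Theorem 6** *For every $k\ge2$ there is a constant $c_k>0$ with the following property. For all large $n$ there is a game as above, with simultaneous moves and $H=O(\log^2n)$, such that for every $m$ and every $m$-hand evaluator, some sequence of profiles $\sigma_1,\dots,\sigma_m$ fixed in advance forces mean squared error at least*

$$c_k\Delta^2\min\Big\{1,\frac{n^\gamma}{m\log n}\Big\}$$

*in estimating $\frac1m\sum_tU(\sigma_t)$. For $k\ge3$, we can take $H=2$ and omit the logarithm.*

**Proof:** Holdings are independent and uniform, and agent 1 is Alice. Each agent $j\ge2$ first announces a sign $y_j$. A selection phase, described below, determines whether Alice's holding is *live*. Chance then reveals independent uniform vectors $\tau^j\in\{\pm1\}^n$ for $j\ge2$, and Alice announces a sign $s$. The payoff is $s\prod_{j\ge2}y_j\tau^j(a_j)$ if her holding is live, and zero otherwise.

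We define the selection phase together with a number $q$, and show that

$$\Delta\le C_k\,q\,n^{-(k-1)/2}. \tag{5}$$

It suffices to bound $|U|$ for pure profiles.

*Three or more agents.* Along with its sign, each agent $j\ge2$ simultaneously announces a guess in $[n]$. Alice's holding is live if every guess equals it. Put $q=1/n$.

Let $v_{j,g,y}$ count the holdings of agent $j$ that announce guess $g$ and sign $y$. A sum of $v$ random signs has expected absolute value at most $\sqrt v$, so

$$n^k|U|\le\sum_g\prod_{j\ge2}\big(\sqrt{v_{j,g,+}}+\sqrt{v_{j,g,-}}\big)\le(2n)^{(k-1)/2}.$$

The last step applies Cauchy–Schwarz to two factors and bounds each other factor by $\sqrt{2n}$. This proves (5).

*Two agents.* Let $r=\lceil\ln n\rceil+1$. Let $T$ be the largest integer for which $q=(1-1/r)^T$ is at least $r/\sqrt n$. Then $q\le2r/\sqrt n$ and $T\le\frac r2\ln n$.

There are $T$ rounds. In each, chance publicly gives every possible holding of Alice an independent uniform color in $[r]$. Both agents then simultaneously name a color. If they disagree, the game ends with payoff zero. Otherwise all holdings of that color cease to be live.

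Fix a public node with $t$ rounds remaining. Suppose $u$ live holdings of Alice and $v$ holdings of Bob lead to it. Let $\Phi$ be the sum, over these $uv$ pairs, of the expected payoff from that node. With $\kappa=\sqrt{(1-1/r)^2+1/r^2}$, we claim

$$|\Phi|\le\kappa^tu\sqrt v+K_t\sqrt{uv},\qquad K_t=\sqrt2\sum_{0\le j<t}\kappa^j. \tag{6}$$

For $t=0$ this is the bound on a sum of random signs.

For the inductive step, let $\ell_c$ count those of the $u$ holdings that receive color $c$, and let $\ell=\min_c\ell_c\le u/r$. Let $u_c$ and $v_c$ be the counts at the node where both agents name $c$. Then $\sum_cv_c\le v$, $\sum_cu_c\le u$, and $u_c\le u-\ell$. As $\ell\le u/2$, the last two constraints imply

$$\Big(\sum_cu_c^2\Big)^{1/2}\le\sqrt{(u-\ell)^2+\ell^2}\le\kappa u+\sqrt2\,(u/r-\ell).$$

Also $\mathbf E[u/r-\ell]\le(\sum_c\mathbf{Var}\,\ell_c)^{1/2}\le\sqrt u$. By Cauchy–Schwarz,

$$\mathbf E\sum_cu_c\sqrt{v_c}\le\kappa u\sqrt v+\sqrt{2uv}\qquad\text{and}\qquad\sum_c\sqrt{u_cv_c}\le\sqrt{uv}.$$

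This proves (6).

Since $\kappa^2\le1-1/r$, we have $K_T\le3r$. Also $\kappa^T\le q\exp\big(T/(2(r-1)^2)\big)\le2q$. Summing (6) over Bob's two opening announcements gives

$$n^2|U|\le\sqrt2\,(2qn^{3/2}+3rn)\le5\sqrt2\,qn^{3/2},$$

which proves (5).

*Two sequences that are hard to distinguish.* For each hand, draw a fresh uniform secret. It consists of vectors $Y^j\in\{\pm1\}^n$ for $j\ge2$, together with one guess if $k\ge3$, or $T$ colors if $k=2$. All holdings name that guess or those colors, and holding $b$ of agent $j$ announces the sign $Y^j(b)$. If Alice is not live, her sign is uniform. If she is live, its mean is

$$\pm\eta\prod_{j\ge2}\mathrm{sgn}\langle\tau^j,Y^j\rangle,$$

where $0<\eta\le1/2$ and $\mathrm{sgn}\,0=0$. The choice of $\pm$ is the same in every hand, and defines two hypotheses. Each secret specifies a legal profile.

Let $\zeta$ be the expected absolute value of the average of $n$ random signs, so $\zeta\ge(2n)^{-1/2}$ by Lemma 2. Put $\delta=\eta\zeta^{k-1}$. For every secret, $U=\pm q\delta$.

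However the evaluator deals, Alice ends up live with probability $q$, because each guess or color is independent of everything dealt before it is named. The evaluator sees just one coordinate of each $Y^j$. Given all that it has seen, a live Alice therefore announces a sign with mean $\pm\delta\prod_{j\ge2}y_j\tau^j(a_j)$. All other observations have the same conditional laws under both hypotheses. By the chain rule, the Kullback–Leibler divergence between the two transcripts is

$$mq\,\delta\ln\frac{1+\delta}{1-\delta}\le3mq\delta^2.$$

Choose $\eta$ so that $\delta=\min\{\zeta^{k-1}/2,(6mq)^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one hypothesis the error is then at least $q\delta$ with probability at least $1/4$. Some fixed sequence of secrets thus gives mean squared error at least $q^2\delta^2/4$. By (5), this is $\Omega_k\big(\Delta^2\min\{1,n^{k-1}/(mq)\}\big)$. Substituting the values of $q$ completes the proof. ■

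### Stationary Agents

The last construction changes strategies in every hand. Programs often keep them fixed, which lets us combine observations from different hands.

Consider any extensive-form game with perfect recall and $k$ unknown agents. The **view tree** of an agent has a decision node for each of its information sets. The root and the children of decision nodes are dealer nodes or leaves, and their children are the information sets that can come next. Insert dealer nodes so that each has at most two children. Let $N\ge2$ bound the number of nodes in each view tree, which is linear in the number of sequences. The payoff $U(x^1,\dots,x^k)$ is multilinear in the plans.

A **staged hand** is one walk down an agent's view tree. The evaluator deals and plays all the other seats, while the agent follows its fixed strategy with fresh randomness.

At each decision node, make a child with the largest subtree the default, and call the other children **deviations**. Let $L$ be the largest number of deviations on any path, or 1 if there are none. Each deviation at least halves the subtree, so $L\le\log_2N$.

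**Theorem 7** *For stationary agents in a perfect-recall game, there is an unbiased evaluator that uses $2m$ staged hands per agent and has variance at most*

$$\frac{2kL^2\Delta^2}{m}\left(121\Big(1+\frac{L^2N}{m}\Big)\right)^{k-1}.$$

*Thus $O_k\big(L^2(\varepsilon^{-2}+\varepsilon^{-2/k}N^{1-1/k})\big)$ staged hands give variance at most $\varepsilon^2\Delta^2$, for $0<\varepsilon\le1$.*

Which of one agent's decisions matter depends on how the others play. The evaluator therefore spends $m$ hands per agent on a pilot, and uses the results to stack the deck for the remaining $m$.

**Estimating a plan.** Fix one view tree, and let $s$ range over its deviations. Let $e_v$ be the indicator vector of the nodes reached from $v$ without further deviation, including $v$. Put $d_s=e_s-e_{s'}$, where $s'$ is the default sibling of $s$. Induction on subtrees shows that every plan satisfies $x=e_\emptyset+\sum_sx_sd_s$.

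If $m$ independent hands with a positive dealer $\lambda$ visit $s$ a total of $n_s$ times, then

$$\hat x=e_\emptyset+\sum_s\frac{n_s}{m\lambda_s}d_s$$

is unbiased for $x$. A hand contains at most $L$ deviations, so for any coefficients $t$,

$$\mathbf{Var}\Big[\sum_st_s\frac{n_s}{m\lambda_s}\Big]\le\frac Lm\sum_s\frac{t_s^2x_s}{\lambda_s}. \tag{7}$$

For $v$ in the span of the plans, let $\|v\|$ now denote the maximum of $g(v)$ over linear $g$ with $|g|\le1$ on plans. Each $d_s$ is a difference of two plans, so it lies in this span. For coefficients $t$, let $|t|_*=\max_\mu\sum_s\mu_s|t_s|$, with the maximum taken over dealers. Every plan has $\|x\|\le1$ and $|x|_*\le L$.

For a linear $g$, the quantity $|g(d_s)|$ is at most the width of the parent of $s$. If $g$ has root width $w$ and width dealer $\mu$, Lemma 1 gives

$$|g(d_s)|\le w\mu_s,\qquad\text{and hence}\qquad\Big\|\sum_st_sd_s\Big\|\le2|t|_*. \tag{8}$$

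Subtract a multiple of $\prod_jx^j_\emptyset$ from $U$ so that $|U|\le\Delta/2$ on plans. This only shifts the estimator below by a constant, because $\hat x_\emptyset=1$ and each $d_s$ vanishes at the root. Replacing one argument at a time gives $|U(v^1,\dots,v^k)|\le\frac\Delta2\prod_j\|v^j\|$.

**The pilot.** Let $\beta$ be the dealer that picks children in proportion to subtree size. Put $b_v=1/(m\beta_v)$ and $D=N/m$. For every dealer $\mu$, induction on subtrees shows that $\sum_v\mu_v/\beta_v$ equals the number of nodes. Hence

$$\sum_v\mu_vb_v\le D. \tag{9}$$

The pilot follows $\beta$ with systematic rounding. Each binary dealer node draws one uniform $\theta\in[0,1)$. If $\beta$ gives its first child probability $\rho$, the $j$th visit goes to that child exactly when $\lfloor j\rho+\theta\rfloor>\lfloor(j-1)\rho+\theta\rfloor$. Let $n_v$ be the visit counts after $m$ hands, and put

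$$y_v=b_vn_v,\qquad\tilde x=e_\emptyset+\sum_sy_sd_s.$$

**Lemma 8** *The pilot has $\mathbf Ey=x$ and satisfies (7) with $\lambda=\beta$. It always has $\|\tilde x\|\le1+2LD$ and $|y|_*\le L+LD$.*

**Proof:** Attach to each decision node a list of independent actions, one for each visit. The counts at the children of any node $v$ then depend only on $n_v$ and on randomness attached to $v$. Their conditional means are the same as for independent hands, which gives $\mathbf Ey=x$.

Reveal the counts from the root downward. For a linear function of the counts, the martingale increment at $v$ is $\sum_c(n_c-\mathbf E[n_c\mid n_v])\Gamma_c$, with the same constants $\Gamma_c$ as for independent hands. At decision nodes its variance is unchanged. At dealer nodes, rounding to adjacent integers has the least variance among integer variables with the given mean. This proves (7).

Let $x'$ be the plan of the observed action frequencies, chosen arbitrarily at unvisited nodes. The difference $y-x'$ is zero at the root, and at decision nodes it is multiplied by those frequencies. On entering a child $c$ of a dealer node, it changes by at most $b_c$. Since at most $L$ deviations follow $c$ on any path, this change contributes at most $L\mu_cb_c$ to $\sum_s\mu_s|y_s-x'_s|$. By (9), $|y-x'|_*\le LD$. The remaining claims follow from (8). ■

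**The second round.** For a vector $v$ and coefficients $t$, let $Z=\epsilon_0v+\sum_s\epsilon_st_sd_s$, with independent uniform signs. Define the quadratic form

$$Q[v,t](g)=\mathbf E\,g(Z)^2=g(v)^2+\sum_st_s^2g(d_s)^2.$$

Each agent has three such forms:

$$A=Q[x,\,2x/L],\qquad B=Q[x,\,L^2b],\qquad M=Q[\tilde x,\,L^2b+y/(2L)].$$

Only $M$ is known to the evaluator. For a deviation $s$ of agent $i$ and $Q\in\{A,B,M\}$, put

$$R_s(Q)=\big(\mathbf E\,U(Z^1,\dots,Z^{i-1},d_s,Z^{i+1},\dots,Z^k)^2\big)^{1/2}.$$

Here $Z^j$ is the random vector of agent $j$'s form $Q$, and the expectation is over the signs only.

Let $\mu^i$ be a dealer that satisfies $R_s(M)\le C\mu^i_s$ for all $s$ with the smallest possible $C$, which can be found by linear programming. Play $m$ fresh independent hands against agent $i$ with the dealer $\lambda^i=(\mu^i+\beta^i)/2$. Output $\hat U=U(\hat x^1,\dots,\hat x^k)$.

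**Lemma 9** *For each agent $i$ and every outcome of the pilot,*

$$R_s(M)\le\Delta\big(5\sqrt2(1+L^2D)\big)^{k-1}\mu^i_s\qquad\text{and}\qquad\sum_sx^i_sR_s(A)\le L\Delta(5\sqrt2)^{k-1}.$$

**Proof:** By (8), (9) and Lemma 8, we have $\|Z\|\le5$ for $A$ and $\|Z\|\le5(1+L^2D)$ for $M$. Call the relevant bound $\Lambda$.

For fixed signs, $U$ is a linear function of agent $i$'s plan with width at most $\Delta\Lambda^{k-1}$. Apply (8), and average the width dealers over the signs to obtain a dealer $\mu$. Lemma 2 gives $R_s(Q)\le\Delta(\sqrt2\Lambda)^{k-1}\mu_s$. The first claim follows from the choice of $\mu^i$, and the second from $|x^i|_*\le L$. ■

The pilot may be far too short to learn the strategies. The next lemma shows that it nevertheless seldom understates the importance of a deviation.

**Lemma 10** *If $R_s(B)>0$, then $\mathbf E[R_s(B)/R_s(M)]\le(1+\sqrt2)^{k-1}$, where the expectation is over the pilots.*

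**Proof:** First consider one agent and a linear $g$ with $B(g)>0$. Write $g_s=g(d_s)$, and put

$$h=L^4\sum_sb_s^2g_s^2,\qquad\nu=L\sum_sb_sx_sg_s^2,\qquad W=h+L\sum_sb_sy_sg_s^2.$$

If $h=0$, then $M(g)=B(g)$. Otherwise, $B(g)=g(x)^2+h$ and $M(g)\ge g(\tilde x)^2+W$. By Lemma 8, $g(\tilde x)$ has mean $g(x)$ and variance at most $\nu$. Likewise $W$ has mean $w=h+\nu$ and variance at most $L^3\sum_sb_s^3x_sg_s^4\le h\nu$. Since $W\ge h$, the identity

$$\frac1W=\frac1w-\frac{W-w}{w^2}+\frac{(W-w)^2}{w^2W}$$

gives $\mathbf E[1/W]\le2/w$.

The triangle inequality gives $\sqrt{B(g)}\le\sqrt{M(g)}+|g(\tilde x)-g(x)|$. By Cauchy–Schwarz,

$$\mathbf E\sqrt{B(g)/M(g)}\le1+\sqrt{2\nu/w}\le1+\sqrt2 .$$

The same bound holds for $\mathbf E\sqrt{\sum_\ell B(g_\ell)/\sum_\ell M(g_\ell)}$. To see this, discard the terms with $B(g_\ell)=0$, and apply convexity of $t^{-1/2}$ with weights proportional to $B(g_\ell)$.

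With the other agents' forms held fixed, $R_s^2$ is such a sum in the form of any one agent. Replace $B$ by $M$ for one agent at a time. The ratios telescope, and by independence of the pilots each has conditional expectation at most $1+\sqrt2$. ■

**Proof of Theorem 7:** Given the pilots, the $\hat x^j$ are independent and unbiased, so $\hat U$ has conditional mean $U$. Since $\lambda\ge\beta/2$, inequality (7) gives, for each agent,

$$\mathbf E[g(\hat x)^2\mid\text{pilots}]\le g(x)^2+\sum_s(2x_s/L)(L^2b_s)\,g(d_s)^2 .$$

Each weight on the right is the product of the coefficients defining $A$ and $B$. Apply this bound to every agent other than $i$, and then apply Cauchy–Schwarz to the resulting sum. We obtain

$$\mathbf E[U(\hat x^1,\dots,d_s,\dots,\hat x^k)^2\mid\text{pilots}]\le R_s(A)R_s(B).$$

The variance of a function of independent arguments is at most the sum of its expected variances in each argument (Efron & Stein 1981). Using (7) again,

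$$\mathbf{Var}[\hat U]\le\frac Lm\sum_i\sum_sx^i_sR_s(A)\,\mathbf E\frac{R_s(B)}{\lambda^i_s}.$$

Since $\lambda^i\ge\mu^i/2$, Lemmas 9 and 10 bound the right side by

$$\frac{2kL^2\Delta^2}m\big(50(1+\sqrt2)(1+L^2D)\big)^{k-1},$$

and $50(1+\sqrt2)<121$. ■

**Proposition 11** *For each $k\ge2$ and arbitrarily large $N$, there is a game in which any evaluator with root mean squared error at most $2^{-5k-4}\Delta$ for all stationary profiles needs $\Omega_k((N/\log N)^{1-1/k})$ staged hands.*

**Proof:** Let $n$ be a power of two, and let $\mathsf H$ be the orthonormal $n\times n$ Hadamard matrix. For $z^j\in\{\pm1\}^n$, the form

$$\Phi(z)=\frac1n\sum_{a\in[n]^k}\mathsf H_{a_1a_2}\cdots\mathsf H_{a_{k-1}a_k}\prod_jz^j_{a_j}$$

lies in $[-1,1]$. Bansal and Sinha (2021, Corollary 1.4) show that distinguishing $\Phi\ge2^{-5k}$ from $|\Phi|\le2^{-5k-1}$ with error probability at most $1/3$ takes $\Omega_k((n/\log n)^{1-1/k})$ randomized queries.

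Deal each agent a uniform holding, have the agents simultaneously announce signs, and choose the payoffs so that $U=\Phi$ for pure profiles. Then $\Delta\le2$, $N=O(n)$, and a staged hand is one query. By Chebyshev's inequality, the assumed accuracy solves the distinguishing problem. ■

## Conclusion

We asked how long an evaluation must take when the evaluator controls the deal and error is measured against the skill range. In all three settings, the stakes and chance probabilities drop out of the bound. For one unknown agent, only the desired accuracy remains. For several adaptive agents with public actions, the cost depends on the number of private holdings and the depth, but not otherwise on the size of the tree. For stationary agents tested separately, it is sublinear in the number of sequences at any depth.

The results for several agents are optimal over classes of games, and particular games may be much easier. They are most informative when the skill range is small compared with the stakes. In unrestricted Hold'em, a bad enough strategy loses an amount comparable to the stakes, so we claim no practical improvement there. Two questions remain open: whether the dependence on $H$ in Theorem 4 can be removed, and whether its exponents improve when the agents must take turns.
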